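\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{A sharp threshold for the recovery of circular Poisson fields from the signs of their Mexican needlet coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a Poisson sample on the circle can be recovered exactly from the signs of its Mexican needlet coefficients, observed at all locations on one resolution level $j$. The sample has mean size $R$ and a density bounded above and away from zero. The effective sample size $B^{-j}R$ has a critical value $\Lambda_c\in(0,\infty)$. As $R\to\infty$, below $\Lambda_c$ the sample is with high probability the unique sparsest configuration with the observed signs, and above $\Lambda_c$ every estimator fails with high probability. Moreover $\Lambda_c\sim2\sqrt{s}$ as the shape parameter $s$ grows. The result rests on a generic single-scale form of Marr's conjecture. Almost every configuration of $n\ge5$ points is determined, among those with at most $n$ points, by any $n+1$ zeros of its transform. Almost every measure with $n\ge5$ atoms is determined up to a scalar, among those with at most $n$ atoms, if and only if its transform has at least $2n$ zeros. The main tool is a statement of Ax--Schanuel type for the Jacobi theta function.
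\end{abstract}

\noindent\textit{AMS Subject Classification -} 60G55, 42C40, 62M30, 94A12, 12H05

\section{Introduction}

\subsection{Motivations}

This paper asks how much of a Poisson sample survives in its wavelet coefficients. For the Mexican needlets of Geller and Mayeli \cite{gm} on the circle, Durastanti \cite{d1} identified the relevant parameter as the effective sample size
\[
\Lambda=B^{-j}R ,
\]
where $R$ is the mean number of points and $B^{-j}$ is the scale. He proved that a normalized coefficient is within $O(\Lambda^{-1/2})$ of a Gaussian variable, together with a multivariate bound, following the Stein--Malliavin approach of \cite{pstu,dmp}. His statistical motivation was thresholding \cite{d2}, which classifies the coefficients by comparing them with given values. These bounds describe a regime in which the individual points are averaged out, but they do not say when the points are actually lost. We show that, for the signs of the coefficients, this happens at one precise value of $\Lambda$.

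The question has a history of its own. For $s=1$ the Mexican needlet is the periodic Mexican hat, and Marr \cite{marr} conjectured that a signal is determined by the zeros of its Mexican hat transform at a sequence of scales. Positive results that use a continuum of scales are in \cite{yp,hm}. Mallat \cite{mallat} developed the dyadic representation, and Meyer \cite{meyer} found a periodic counterexample. Allen and Kon \cite{ak} proved that, for signals on the line with exponential decay, a sequence of scales tending to infinity suffices, while a sequence tending to zero need not.

At a single scale, the classical results concern band-limited signals: Logan's theorem for bands narrower than an octave \cite{logan}, and the irreducibility argument of Curtis and Oppenheim in two or more variables \cite{co}. See \cite{bb} for an algorithm for signals with sparse spectrum. None of these applies here, because a Mexican needlet contains every nonzero frequency and the zero set is finite. On the probabilistic side, Bierm\'e and Desolneux \cite{bd} studied the mean number of crossings of smooth shot noise, and used the heat equation to compare scales. We are not aware of an earlier sharp criterion for recovery from one scale.

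\subsection{Main results}

A sample of $n$ points has $n$ degrees of freedom, and each zero of its transform supplies one equation. We prove that this count gives the right answer. For $n\ge5$ and almost every sample, $n+1$ zeros exclude every other configuration of at most $n$ points, while fewer than $n$ zeros leave a continuum of them (Theorem \ref{thcount}). The same holds for crossings of finitely many thresholds, at finitely many scales whose squares have rational ratios. If the points carry unknown real masses, the necessary and sufficient number of zeros at one scale is $2n$ (Theorem \ref{thmass}). For Poisson samples the number of zeros per point converges to a strictly decreasing function of $\Lambda$. This produces the critical value $\Lambda_c$ (Theorem \ref{thmain}).

The difficulty is that the zeros depend on the sample. They are not generic measurements, so the usual transversality arguments are unavailable. We use instead that circular Mexican needlets are derivatives of a theta function. Following the method of Ax \cite{ax1,ax2}, we construct derivations which leave the sample fixed and rescale the individual terms of the equations. These take the place of the missing genericity. The elliptic part of this construction goes back to \cite{ax2,bk}, and the general setting for such statements is the mixed Ax--Schanuel theorem \cite{gk}; we give a direct proof of the form we need. We then compare two solutions through their common normal vector, an idea familiar from generic global rigidity \cite{con}.

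\subsection{Plan of the paper}

Section \ref{secprel} sets up the notation and states the differential tool. Section \ref{secmain} contains the main theorems, and Section \ref{secproofs} their proofs and the auxiliary results. Section \ref{secapp} treats finitely many thresholded coefficients.

\section{Preliminary results}\label{secprel}

\subsection{Mexican needlets and Poisson fields}

Let $\mathbb{S}^1=\mathbb{R}/2\pi\mathbb{Z}$, with uniform probability measure $\rho$. Fix an integer $s\ge1$ and $B>1$. For $\tau>0$ put
\[
\psi_\tau(\theta)=\sum_{k\in\mathbb{Z}}(\tau k^2)^se^{-\tau k^2}e^{ik\theta}.
\]
The Mexican needlet of level $j$ with centre $x_{jq}$ is a positive multiple of $\psi_{\tau_j}(\cdot-x_{jq})$, where $\tau_j=B^{-2j}$. Up to this factor, the coefficients of the measure $\sum_ia_i\delta_{x_i}$ are the values at the centres of its \emph{transform}
\[
\beta_\tau(\theta)=\sum_ia_i\psi_\tau(\theta-x_i).
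\]
A \emph{configuration} is a nonempty finite family of points, possibly repeated, with all $a_i=1$. The transform of a nonzero atomic measure is never constant, since all Fourier coefficients of $\psi_\tau$ with $k\ne0$ are nonzero.

The function $\tau^{-s}\beta_\tau(\theta)$ solves the heat equation. We use \emph{Sturm's theorem} in the following form \cite{ang}: the number of zeros of a nonzero solution is nonincreasing in time, both on the circle and on any interval at whose endpoints the solution never vanishes.

With $A=\tau^{-1/2}$ and $H_{2s}$ the Hermite polynomial, Poisson summation gives
\begin{equation}\label{hdef}
\begin{gathered}
\psi_\tau(\theta)=A\sum_{k\in\mathbb{Z}}h\bigl(A(\theta+2\pi k)\bigr),\\
h(u)=\int_{\mathbb{R}}\xi^{2s}e^{-\xi^2+i\xi u}\,d\xi=\frac{\sqrt\pi}{(-4)^{s}}H_{2s}(u/2)e^{-u^2/4}.
\end{gathered}
\end{equation}
Thus $h$ is even, has integral zero, and has exactly $2s$ real zeros, all simple.

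The \emph{sample} $X=(X_1,\dots,X_N)$ is a Poisson process on $\mathbb{S}^1$ with intensity $RF\,d\rho$. As in \cite{d1}, $F$ is a fixed measurable probability density with
\begin{equation}\label{boundF}
0<M_0\le F\le M_\infty<\infty .
\end{equation}
Its transform is locally modelled on $g_\Lambda(u)=\sum_\xi h(u-\xi)$, where $\xi$ runs over a Poisson process on $\mathbb{R}$ of intensity $\Lambda/2\pi$. Define
\[
\zeta(\Lambda)=\frac1\Lambda\,\E\,\#\{u\in[0,2\pi):g_\Lambda(u)=0\},\qquad
\Phi(\Lambda)=\int_{\mathbb{S}^1}F\,\zeta(\Lambda F)\,d\rho .
\]
So $\zeta(\Lambda)$ is the mean number of zeros per point.

\subsection{Theta functions and derivations}

Let $\vartheta_\tau(u)=\sum_ke^{-\tau k^2+iku}$, so that $\psi_\tau=(-\tau)^s\vartheta_\tau^{(2s)}$. For integers $M$,
\begin{equation}\label{quasi}
\vartheta_\tau(u+2i\tau M)=e^{\tau M^2-iMu}\vartheta_\tau(u).
\end{equation}
The zeros of $\vartheta_\tau$ are simple and form the set $\pi+i\tau+\Gamma_\tau$, where $\Gamma_\tau=2\pi\mathbb{Z}+2i\tau\mathbb{Z}$.

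Fix $\tau_*>0$ and write $\vartheta=\vartheta_{\tau_*}$, $\Gamma=\Gamma_{\tau_*}$, $Z=\vartheta'/\vartheta$ and $P=Z'$. Then $Z$ is $2\pi$-periodic and $Z(u+2i\tau_*)=Z(u)-i$. The function $P$ is a constant minus a translate of the Weierstrass function. Hence $P'^2$ is a cubic polynomial in $P$, and $\mathbb{C}(P,P')$ is the function field of $E=\mathbb{C}/\Gamma$.

Say that a meromorphic function $\varphi$ has \emph{degree} $d$ if $\varphi/\vartheta^d\in\mathbb{C}(Z,P,P')$. Differentiation preserves the degree. If $d=\tau_*/\tau$ is an integer, then $\vartheta_\tau/\vartheta^d$ is elliptic by (\ref{quasi}), so $\psi_\tau$ has degree $d$.

Let $\M$ be the field of germs of meromorphic functions at a point of $\mathbb{R}^k\subset\mathbb{C}^k$. Let $\Or\subset\M$ consist of the analytic germs that are real on $\mathbb{R}^k$. A \emph{functional} is a $\mathbb{Q}$-linear map $\Or/\mathbb{R}\to\M$. A \emph{form} is a symmetric $\mathbb{Q}$-bilinear map $b$ on $\Or/\mathbb{R}$ with values in $\M$, and we write $b(v)=b(v,v)$. Either is called \emph{rational} if its values lie in $\mathbb{Q}$. The form with $b(v)=\ell(v)\ell'(v)$ is denoted by $\ell\ell'$. No continuity is required of functionals, forms or derivations.

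\begin{proposition}\label{twist}
Given a form $b$ and finitely many nonconstant germs $v\in\Or$, there is a $\mathbb{C}$-linear derivation $\delta_b$ of $\M$ which annihilates the $k$ coordinates and satisfies
\[
\delta_b\bigl(\varphi(v)\bigr)=\varphi'(v)\,\delta_bv+d\,b(v)\,\varphi(v)
\]
for each of these $v$ and every $\varphi$ of degree $d$.
\end{proposition}

The proof is in Section \ref{secaux}.

\section{Recovery from the signs of Mexican needlet coefficients}\label{secmain}

\begin{theorem}\label{thmain}
Assume (\ref{boundF}) and let $\Lambda_c=\sup\{\Lambda:\Phi(\Lambda)>1\}$. Then $0<\Lambda_c<\infty$. Let $R\to\infty$ and $j=j_R\ge0$, and let $\beta_{\tau_j}$ be the transform of the sample.
\begin{enumerate}
\item[(i)] If $\limsup B^{-j}R<\Lambda_c$, then with probability tending to one $X$ is, up to order, the only configuration of at most $N$ points whose transform vanishes at the zeros of $\beta_{\tau_j}$.
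\item[(ii)] If $\liminf B^{-j}R>\Lambda_c$, then the probability that a measurable function of $(\sgn\beta_{\tau_j},N)$ equals $X$ tends to zero, uniformly over all such functions.
\item[(iii)] $\Lambda_c/\sqrt s\to2$ as $s\to\infty$.
\end{enumerate}
If $B^2$ is rational and all the levels $0,\dots,j$ are observed, then (i) and (ii) hold with the critical value defined by $\sum_{k\ge0}\Phi(B^k\Lambda)$ in place of $\Phi(\Lambda)$. This value is also positive and finite.
\end{theorem}

The next two theorems are not asymptotic. Fix a finite set of scales $\tau$ with rational ratios, and for each of them a finite set $\mathcal{K}_\tau\subset\mathbb{R}$ of thresholds. An \emph{edge} of a configuration is a pair $(\tau,\theta)$ with $\beta_\tau(\theta)\in\mathcal{K}_\tau$.

\begin{theorem}\label{thcount}
Let $n\ge5$. For almost every $x\in(\mathbb{S}^1)^n$, with $m$ edges, the following hold.
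\begin{enumerate}
\item[(i)] If $m>n$, every configuration of at most $n$ points that has $n+1$ edges in common with $x$ is a permutation of $x$.
\item[(ii)] If $m<n$, the edge positions define a submersion near $x$. All the functions $\sgn(\beta_\tau-\kappa)$, $\kappa\in\mathcal{K}_\tau$, are unchanged along its fibres, which have dimension $n-m$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thmass}
Let $n\ge5$ and $\tau>0$. For almost every $(x,a)\in(\mathbb{S}^1)^n\times\mathbb{R}^n$, the zero set of $\beta_\tau$ determines $\sum_ia_i\delta_{x_i}$ up to a scalar, among real measures supported on at most $n$ points, if and only if it has at least $2n$ elements. For almost every $(x,a)$ there is an integer $j_0$ such that this happens at level $j\in\mathbb{Z}$ exactly when $j\ge j_0$.
\end{theorem}

\begin{remark}
Exact recovery is compatible with accurate Gaussian approximation. By \cite{pstu}, the Wasserstein distance between a centred Poisson integral of variance one and the standard Gaussian law is at most the integral of the absolute cube of its kernel. It is therefore at most the supremum of the absolute value of the kernel. For a needlet coefficient with $B^{-j}R\to\Lambda$, this is asymptotically at most $C(M_0\Lambda)^{-1/2}$, where $C$ does not depend on $s$ by (\ref{stirling}) below. Take $\Lambda=\sqrt s$ with $s$ large. Each normalized coefficient is then within $O(s^{-1/4})$ of a Gaussian variable, and yet the signs determine the sample.
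\end{remark}

\begin{remark}
The theorems concern exact observations. We make no claim at $\Lambda=\Lambda_c$, for $m=n$ in Theorem \ref{thcount}, or for $n\le4$. We also do not claim an efficient algorithm, or stability that is uniform in $R$. Stability for a fixed sample is proved in Section \ref{secapp}.
\end{remark}

\section{Proofs}\label{secproofs}

\subsection{Proofs of Theorems \ref{thcount} and \ref{thmass}}\label{secalg}

We treat two settings together. With \emph{unit masses}, the coordinates are $x_1,\dots,x_n$. With \emph{free masses}, we normalize $a_1=1$, and the coordinates are $x_1,\dots,x_n,a_2,\dots,a_n$, with all $a_i\ne0$. Always $n\ge5$. Choose $\tau_*$ to be an integer multiple of every scale, and $\tau_*=\tau$ if there is only one scale.

By Lemma \ref{simple}, applied in the variable $x_1$, all threshold crossings are simple on an open set of full measure. This set is covered by countably many connected open sets on which the edge positions are analytic functions $z_1,\dots,z_m$. We pass to germs at a point of one of them. Edge $e$ has a kernel $\psi_e$ of degree $d_e$, and
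\begin{equation}\label{edge}
\sum_ia_i\psi_e(z_e-x_i)\ \text{ is constant}.
\end{equation}
Different edges have different scales or different positions modulo $2\pi$. Put
\[
T_{ei}=a_i\psi_e(z_e-x_i),\quad T'_{ei}=a_i\psi_e'(z_e-x_i),\quad L_{ei}=\frac{T'_{ei}}{T_{ei}},\quad D_e=\sum_iT'_{ei}.
\]
We write $T_e,T'_e\in\M^n$ for the rows. The following lemma is proved in Section \ref{secaux}.

\begin{lemma}\label{structure}
For any such family of distinct edges satisfying (\ref{edge}):
\begin{enumerate}
\item[(a)] $z_e-x_i$ is nonconstant, $T_{ei},T'_{ei},D_e$ are nonzero, and $\partial z_e/\partial x_i=T'_{ei}/D_e$.
\item[(b)] If $\sum_ic_iT_{ei}=0$ with constants $c_i$, then all the $c_i$ are equal.
\item[(c)] For $e\ne f$, the rows $T_e,T_f$ are not proportional, and $\varphi(z_e-x_i)\ne\tilde\varphi(z_f-x_i)$ for all nonconstant meromorphic functions $\varphi,\tilde\varphi$.
\item[(d)] $x_1,\dots,x_n,z_1,\dots,z_m$ are linearly independent over $\mathbb{Q}$ modulo constants.
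\item[(e)] Any family of at most $n$ rows $T'_e$ is linearly independent over $\M$. So is any family of at most $2n-2$ rows $(d_eT_e,T'_e)$, and of at most $2n-1$ such rows if there is only one scale.
\end{enumerate}
\end{lemma}

Applying $\delta_b$ to (\ref{edge}) gives
\begin{equation}\label{A}
D_e\,\delta_bz_e+d_e\sum_iT_{ei}\,b(z_e-x_i)=0 .
\end{equation}
By (d), there is a rational functional $\ell_g$ which equals $1$ on $z_g$ and vanishes on the other $z_e$ and on the $x_i$. For $w\in\M^n$ there is a functional $\ell^w$ with $\ell^w(x_i)=w_i$ and $\ell^w(z_e)=0$. If $\sum_iw_iT_{gi}=0$, we call $b=-\ell_g\ell^w$ a \emph{twist of row $g$}. It has $b(z_e-x_i)=\mathbf{1}_{e=g}w_i$, so (\ref{A}) and Proposition \ref{twist} give
\begin{equation}\label{row}
\delta_bz_e=0,\qquad \delta_bT_{ei}=\mathbf{1}_{e=g}\,d_ew_iT_{ei},\qquad \delta_bT'_{ei}=\mathbf{1}_{e=g}\,d_ew_iT'_{ei}.
\end{equation}

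\paragraph{Too few edges.} With unit masses, (a) and (e) show that the map to the edge positions has rank $\min(m,n)$ almost everywhere. With free masses we consider zeros at one scale. Then $\sum_iT_{ei}=0$ and $a_i\,\partial z_e/\partial a_i=-T_{ei}/D_e$, so the rank is $\min(m,2n-1)$. The same statements hold for every subfamily of edges. As the crossings are simple, the signs do not change along local fibres. This proves Theorem \ref{thcount}(ii). It also proves the necessity in Theorem \ref{thmass}, because the number of zeros is even, so that $m<2n$ implies $m\le2n-2$.

\paragraph{A second solution.} Suppose that uniqueness fails on a set of positive measure. We may fix $m=n+1$ edges in the case of unit masses, and $m=2n$ zeros in the case of free masses. We may also fix the size $r\le n$ of a competitor $(y,\tilde a)$ and the threshold that it attains at each edge. With free masses, its atoms are distinct, its masses are nonzero and $\tilde a_1=1$.

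The pairs formed by an original and a different competitor are an open subset of a real analytic set, hence a countable union of analytic manifolds \cite{bm}. By Sard's theorem, the projection of one of these manifolds to the original coordinates is somewhere a submersion. So the competitor can be chosen locally as an analytic function of the original.

The transform of the competitor is not constant, so the $z_e$ are locally constant along the fibres of this function. By the rank computation above, $r=n$ and, after moving the base point, the competitor is another system of coordinates. Lemma \ref{structure} therefore applies to it as well. We mark its quantities with a tilde. Our aim is to show that it is a relabelling of the original, up to a scalar in the case of free masses.

Since $m$ exceeds the number of coordinates by one, there is a nonzero $\omega\in\M^m$ with $\sum_e\omega_e\partial z_e=0$ for every partial derivative $\partial$, in either coordinate system. Put $\lambda_e=\omega_e/D_e$ and $\mu_e=\omega_e/\tilde D_e$. Then
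\begin{equation}\label{normal}
\sum_e\mu_e\tilde T'_e=0,\qquad\text{and with free masses also}\qquad\sum_e\lambda_eT_e=\sum_e\mu_e\tilde T_e=0 .
\end{equation}
From now on $\delta_b$ annihilates the original coordinates, and Proposition \ref{twist} is used for all the germs $z_e-x_i$ and $z_e-y_l$. The equations of the competitor give
\begin{equation}\label{B}
\tilde D_e\,\delta_bz_e-\sum_l\tilde T'_{el}\,\delta_by_l+\sum_l\tilde T_{el}\Bigl(\frac{\delta_b\tilde a_l}{\tilde a_l}+d_e\,b(z_e-y_l)\Bigr)=0 .
\end{equation}
Sum (\ref{A}) against $\lambda$ and (\ref{B}) against $\mu$. By (\ref{normal}), for every form $b$,
\begin{equation}\label{star}
\sum_{e,i}\lambda_ed_eT_{ei}\,b(z_e-x_i)=\sum_{e,l}\mu_ed_e\tilde T_{el}\,b(z_e-y_l).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thcount}(i)]
\emph{Step 1: $y$ is an affine function of $x$ and $z$.} Let $\ell'$ be a rational functional vanishing on all $x_i$ and $z_e$. Take $b=\ell\ell'$ in (\ref{star}). The left side is zero. By (d) for the competitor, the values $\ell(z_e)$ and $\ell(y_l)$ are arbitrary. Hence
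\[
\mu_e\sum_l\tilde T_{el}\ell'(y_l)=0\ \text{ for all }e,\qquad \ell'(y_l)\sum_e\mu_ed_e\tilde T_{el}=0\ \text{ for all }l .
\]
By the first identity and (b), $\ell'(y_l)$ does not depend on $l$. If this value were nonzero, the second identity and (\ref{normal}) would make the $n+1$ rows $(d_e\tilde T_e,\tilde T_e')$ dependent, contrary to (e). So $\ell'(y_l)=0$ for every such $\ell'$, which means that
\[
y_l=\sum_ip_{li}x_i+\sum_eq_{le}z_e+c_l
\]
with rational $p_{li},q_{le}$ and real constants $c_l$. The matrix $(p_{li})$ is invertible, by (d) for the competitor.

\emph{Step 2: the coefficients.} Let $b$ be rational, with $b(z_e-x_i)=0$ for all $e,i$. Then $\delta_b$ annihilates the $z_e$ by (\ref{A}), and hence the $y_l$. By (\ref{B}) and (b), $b(z_e-y_l)$ does not depend on $l$.

Apply this to $b=\ell_f\ell_g$ with $f\ne g$, for which
\[
b(z_e-y_l)=(\mathbf{1}_{e=f}-q_{lf})(\mathbf{1}_{e=g}-q_{lg}).
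\]
Subtracting the cases $e=f$ and $e\notin\{f,g\}$ shows that $q_{lg}=q_g$ does not depend on $l$.

Apply it next to the product of the functionals dual to $x_i$ and $x_k$, with $i\ne k$. It shows that $p_{li}p_{lk}$ does not depend on $l$. If this product were nonzero for some pair $i,k$, then every third column of $(p_{li})$ would be a multiple of column $k$. So each row has exactly one nonzero entry. After relabelling,
\[
y_i=p_ix_i+\sum_gq_gz_g+c_i,\qquad p_i\ne0 .
\]

\emph{Step 3: conclusion.} For a twist of row $g$, the derivation annihilates all $z_e$ and $y_i$, and (\ref{B}) becomes
\[
(\mathbf{1}_{e=g}-q_g)\sum_ip_i\tilde T_{ei}w_i=0\qquad\text{whenever }\sum_iT_{gi}w_i=0 .
\]
If $q_g\ne0$, all the rows $\tilde T_e$ with $e\ne g$ are proportional, contrary to (c). So $q_g=0$ for every $g$, and $(p_i\tilde T_{gi})_i$ is proportional to $T_g$.

By (a), $\sum_i\partial z_e/\partial x_i=1$. Applying $\sum_i\partial/\partial x_i$ to the equations of the competitor gives $\sum_i\tilde T'_{ei}(1-p_i)=0$ for all $e$. Hence $p_i=1$, by (e). For a fixed $g$ we now have some $H\in\M$ with
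\[
\psi_g(z_g-x_i-c_i)=H\,\psi_g(z_g-x_i),\qquad i=1,\dots,n .
\]
By Lemmas \ref{translates} and \ref{count}, with parameters $z_g,H$, at most two of the $c_i$ lie outside $2\pi\mathbb{Z}$. So $H=1$. Then every $c_i$ is a period of $\psi_g$, because $z_g-x_i$ is nonconstant. Thus $y=x$ modulo $2\pi$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmass}]
Here $\psi_e=\psi$ and $d_e=1$. By (e), every $\omega_e$ is nonzero. The rows $T_e,\tilde T_e$ sum to zero, so by (\ref{normal}) the identity (\ref{star}) reduces to
\begin{equation}\label{star2}
\sum_{e,i}\lambda_eT_{ei}\,b(z_e,x_i)=\sum_{e,l}\mu_e\tilde T_{el}\,b(z_e,y_l).
\end{equation}

\emph{Step 1: two consequences of (\ref{star2}).} Taking $b=\ell_g^2$ gives $\sum_l\tilde T_{gl}\ell_g(y_l)=0$. By (b), $\ell_g(y_l)$ does not depend on $l$. The possible choices of $\ell_g$, for all $g$, span the rational functionals that vanish on the $x_i$. Hence
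\begin{equation}\label{yform}
y_l=y_1+\sum_ip_{li}x_i+c_l,\qquad p_{li}\in\mathbb{Q},\quad c_l\in\mathbb{R}.
\end{equation}
Next take $b=\ell_g\ell'$, where $\ell'$ is rational, equals $1$ on $y_l$, and vanishes on the other $y_k$ and on the $z_e$. This gives
\begin{equation}\label{linear}
\mu_g\tilde T_{gl}=\lambda_gS_l(T_g),
\end{equation}
where $S_l(t)=\sum_i\ell'(x_i)t_i$ has rational coefficients and does not depend on $g$.

\emph{Step 2: each $S_l$ is a multiple of a coordinate.} Let $b$ be a twist of row $g$, and let $q$ be the common value of $\ell_g(y_l)$. Write $\approx$ for equality up to a term independent of $l$. The logarithmic derivative of (\ref{linear}) for the edge $e$ reads
\[
\frac{\delta_b\tilde a_l}{\tilde a_l}-\tilde L_{el}\,\delta_by_1+(\mathbf{1}_{e=g}-q)\,\ell^w(y_l)\approx\mathbf{1}_{e=g}\frac{S_l(wT_g)}{S_l(T_g)},
\]
where $wT_g=(w_iT_{gi})_i$. For two distinct edges $e,f\ne g$ this gives $(\tilde L_{el}-\tilde L_{fl})\delta_by_1\approx0$. The difference $\tilde L_{el}-\tilde L_{fl}$ does depend on $l$, by Lemmas \ref{translates}(ii) and \ref{count} with three parameters. So $\delta_by_1=0$. Subtracting a case $e\ne g$ from the case $e=g$ now gives
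\[
\frac{S_l(wT_g)}{S_l(T_g)}\approx\sum_ip_{li}w_i .
\]
In other words, on $\Sigma=\{t\in\mathbb{C}^n:\sum_it_i=0\}$ the differential forms
\[
\frac{dS_l}{S_l}-\frac{dS_k}{S_k}-\sum_i(p_{li}-p_{ki})\frac{dt_i}{t_i}
\]
vanish at $t=T_g$. They are invariant under scaling. As the masses vary with $x$ and $z_g$ fixed, the multiples of $T_g$ fill an open subset of $\Sigma$. So these differential forms vanish identically.

By (\ref{linear}) and (b), the $S_l$ are nonzero and pairwise nonproportional on $\Sigma$. Comparing poles and residues, we find that after relabelling $S_l$ is a multiple of $t_l$ on $\Sigma$, and $p_{li}-p_{ki}=\mathbf{1}_{i=l}-\mathbf{1}_{i=k}$. By (\ref{yform}), $y_l=x_l+\gamma_l$, where the germs $\gamma_l\in\Or$ differ by constants.

\emph{Step 3: conclusion.} Fix $e\ne f$. By (\ref{linear}) and Step 2,
\[
H=\frac{\psi(z_e-x_l-\gamma_l)\,\psi(z_f-x_l)}{\psi(z_e-x_l)\,\psi(z_f-x_l-\gamma_l)}
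\]
does not depend on $l$. For values $\gamma_l\notin\Gamma$, the right side is a nonconstant function of $x_l$, by Lemma \ref{translates}(ii) applied to its logarithmic derivative. Lemma \ref{count}, with the four parameters $z_e,z_f,\gamma_1,H$, shows that some $\gamma_l$ is a constant in $2\pi\mathbb{Z}$. Hence $H=1$ and every $\gamma_l$ is constant. By (c), each function $\psi(\cdot-\gamma_l)/\psi$ is constant, so every $\gamma_l$ lies in $2\pi\mathbb{Z}$. Thus $y=x$. By (e), the matrix $(\psi(z_e-x_i))$ has rank $n-1$. Its kernel contains $a$ and $\tilde a$, so they are proportional, a contradiction.

For the last assertion, the number of zeros is nondecreasing in $j$ by Sturm's theorem. By (\ref{hdef}) it is at least $2sn$ for large $j$. It equals $2$ for very negative $j$, whenever the first Fourier coefficient of the measure is nonzero.
\end{proof}

\subsection{Proof of Theorem \ref{thmain}}

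Let $m(\tau)$ be the number of zeros of the transform of the sample at scale $\tau$. Given $N=n$, the sample has a density on $(\mathbb{S}^1)^n$. By Theorem \ref{thcount}(i), the uniqueness in (i) holds almost surely on $\{m(\tau_j)>N\ge5\}$.

On $\{m(\tau_j)<N,\ N\ge5\}$ every estimator fails almost surely. Indeed, it is constant on each local fibre in Theorem \ref{thcount}(ii), so it is correct at no more than $n!$ points of that fibre. By Fubini's theorem it is correct only on a null set.

By Lemma \ref{zeta}, $\Phi$ is strictly decreasing, exceeds $1$ near zero and tends to zero at infinity. So $0<\Lambda_c<\infty$, with $\Phi>1$ below $\Lambda_c$ and $\Phi<1$ above it.

In case (i), choose $\Lambda$ with $\limsup B^{-j}R<\Lambda<\Lambda_c$ and put $\tau=(\Lambda/R)^2$. For large $R$, Sturm's theorem gives $m(\tau_j)\ge m(\tau)$. By Lemma \ref{lln}, $m(\tau)/R\to\Phi(\Lambda)>1$ in probability, while $N/R\to1$. This proves (i). Reversing the inequalities proves (ii). By Lemma \ref{larges}, $\Phi(\mu\sqrt s)\to2/\mu$ for every $\mu>0$, which proves (iii).

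When $B^2$ is rational, Theorem \ref{thcount} applies to all the levels together. By Lemma \ref{zeta}, the series $\sum_k\Phi(B^k\Lambda)$ converges and has the three properties of $\Phi$ used above. For (i) it is enough to keep finitely many levels. For (ii) we have $j=O(\log R)$, and we must bound $\sum_{k\le j}m(B^{2k}\tau)$.

For fixed $K$, the terms $k\le K$ are handled by Lemma \ref{lln}(ii). By Lemma \ref{lln}(i), the terms with $k>K$ and $B^k\Lambda\le\sqrt R$ have total mean at most $CR\sum_{k>K}kB^{-k}$, on an event whose probability tends to one. By Sturm's theorem, each remaining term is at most the last of these, whose mean on that event is $O(\sqrt R\log R)$. Letting $R$ and then $K$ tend to infinity completes the proof. \qed

\subsection{Auxiliary results}\label{secaux}

\begin{proof}[Proof of Proposition \ref{twist}]
Let $\Omega$ be the $\M$-vector space of K\"ahler differentials of $\M$ over $\mathbb{C}$. Linear maps $\Omega\to\M$ correspond to $\mathbb{C}$-linear derivations of $\M$. In this proof $d$ is the K\"ahler differential, so $d(P(v))$ need not equal $P'(v)\,dv$. Each partial derivative $\partial$ acts on $\Omega$ by the Lie derivative $\mathcal{L}_\partial=d\iota_\partial+\iota_\partial d$. We use twice that a subspace of $\M^r$ which is stable under all the $\partial$ is spanned by constant vectors. To see this, differentiate its reduced echelon basis.

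For nonconstant $v\in\Or$ put $\varepsilon(v)=d(P(v))/P'(v)$ and
\begin{gather*}
\alpha(v)=\varepsilon(v)-dv,\qquad \gamma(v)=d(Z(v))-P(v)\varepsilon(v),\\
\omega(v)=\frac{d(\vartheta(v))}{\vartheta(v)}-Z(v)\varepsilon(v).
\end{gather*}
Every $\iota_\partial$ annihilates $\alpha,\gamma,\omega$. The differentials $\varepsilon$ and $P\varepsilon$ come from a curve, so they are closed. Therefore
\begin{equation}\label{lie}
d\alpha=d\gamma=0,\quad d\omega=\varepsilon\wedge\gamma,\quad \mathcal{L}_\partial\alpha=\mathcal{L}_\partial\gamma=0,\quad\mathcal{L}_\partial\omega(v)=(\partial v)\gamma(v).
\end{equation}

Choose $u_1,\dots,u_r\in\Or$, independent over $\mathbb{Q}$ modulo constants, such that each given germ is $v=\sum_pn_{vp}u_p+\text{const}$ with integers $n_{vp}$. Then
\[
\varepsilon(v)=\sum_pn_{vp}\varepsilon(u_p),\quad \alpha(v)=\sum_pn_{vp}\alpha(u_p),\quad \gamma(v)=\sum_pn_{vp}\gamma(u_p).
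\]
Indeed, when the $u_p$ are independent variables, $Z(v)-\sum_pn_{vp}Z(u_p)$ is a rational function on $E^r$. The first and third formulas are then identities between rational differentials on $E^r$. They specialize to our germs because these are nonconstant and so avoid the poles. The second follows from the first. Write $\varepsilon_p,\alpha_p,\gamma_p$ for the differentials attached to $u_p$.

\emph{Step 1: the $\alpha_p,\gamma_p$ are linearly independent over $\M$.} By (\ref{lie}), the space of relations is stable under the $\partial$. So consider a relation $\sum_p(h_p\alpha_p+k_p\gamma_p)=0$ with constant coefficients. It says that
\[
\xi:=\sum_p\bigl(h_p-k_pP(u_p)\bigr)\varepsilon_p=dw,\qquad w=\sum_p\bigl(h_pu_p-k_pZ(u_p)\bigr).
\]
Let $\M_0$ be the field generated over $\mathbb{C}$ by the $P(u_p)$ and $P'(u_p)$. Since $dw$ lies in the span of $d\M_0$, the element $w$ is algebraic over $\M_0$. Let $V$ be a smooth projective variety with function field $\M_0(w)$. It has a natural morphism to $E^r$, and $\xi=dw$ holds on $V$.

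The image of $V$ lies in no translate of a proper abelian subvariety. Otherwise some nontrivial combination $\sum_pc_pu_p$ with $c_p\Gamma\subset\Gamma$ would be constant. Such $c_p$ belong to $\mathbb{Z}+i(\tau_*/\pi)\mathbb{Z}$. As the $u_p$ are real, the real or the imaginary part would give an integer relation among them.

The Albanese variety of $V$ therefore maps onto $E^r$, and the image of $H_1(V,\mathbb{Z})$ has finite index in $\Gamma^r$. Every class is represented by a loop avoiding all poles, and $\xi=dw$ integrates to zero along it. On the other hand, the periods of $\xi$ along the two generators of the $p$th copy of $\Gamma$ are $2\pi h_p$ and $2i\tau_*h_p+ik_p$. Hence all $h_p,k_p$ vanish.

\emph{Step 2: relations involving the $\omega(v)$.} Let $\mathcal{A}$ be the span of the $\alpha_p,\gamma_p$. We claim that
\begin{equation}\label{claim}
\sum_vg_v\omega(v)\in\mathcal{A}\quad\Longrightarrow\quad G_{pq}:=\sum_vg_vn_{vp}n_{vq}=0\ \text{ for all }p,q .
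\end{equation}
By (\ref{lie}), the vectors $g$ on the left form a space stable under the $\partial$, so we may take $g$ constant. Write
\[
\sum_vg_v\omega(v)=\sum_q(h_q\alpha_q+k_q\gamma_q),\qquad h_q,k_q\in\M .
\]
Apply $\mathcal{L}_\partial$ and use Step 1. This gives $\partial h_q=0$ and $\partial k_q=\sum_pG_{pq}\partial u_p$. So $h_q$ and $k_q-\sum_pG_{pq}u_p$ are constants. Now apply $d$ to the same relation:
\[
\sum_{p,q}G_{pq}\,\varepsilon_p\wedge\gamma_q=\sum_{p,q}G_{pq}\,du_p\wedge\gamma_q .
\]
Thus $\sum_{p,q}G_{pq}\,\alpha_p\wedge\gamma_q=0$, and $G=0$ by Step 1.

\emph{Step 3: the derivation.} By (\ref{claim}), a linear map is well defined by sending $\mathcal{A}$ to $0$ and $\omega(v)$ to $b(v)$. Its domain is annihilated by all $\iota_\partial$, so it meets the span of the differentials of the coordinates only in $0$. We extend the map by zero on that span, and then arbitrarily to $\Omega$. The resulting derivation satisfies
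\[
\delta_bP(v)=P'(v)\delta_bv,\quad \delta_bZ(v)=Z'(v)\delta_bv,\quad\delta_b\vartheta(v)=\vartheta'(v)\delta_bv+b(v)\vartheta(v).
\]
The cubic equation gives $\delta_bP'(v)=P''(v)\delta_bv$. The proposition follows from the Leibniz rule.
\end{proof}

\begin{lemma}\label{simple}
If $g$ and $\varphi$ are nonconstant real analytic functions on $\mathbb{R}$, then for almost every $\xi$ all the real zeros of $g+\varphi(\cdot-\xi)$ are simple.
\end{lemma}

\begin{proof}
Otherwise stratification and Sard's theorem give a multiple zero $u(\xi)$ that depends analytically on $\xi$ in some interval. Differentiating $g(u)+\varphi(u-\xi)=0$ gives $\varphi'(u-\xi)=0$. So $u-\xi$ is constant, and then $g$ is constant.
\end{proof}

\begin{lemma}\label{translates}
Let $L_\tau=\psi_\tau'/\psi_\tau$.
\begin{enumerate}
\item[(i)] If $(\tau,z)\ne(\tau',z')$ in $(0,\infty)\times\mathbb{C}/2\pi\mathbb{Z}$, then $1,\psi_\tau(z-\cdot),\psi_{\tau'}(z'-\cdot)$ are linearly independent, and $L_\tau(z-\cdot),L_{\tau'}(z'-\cdot)$ are not proportional.
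\item[(ii)] If $z_1,\dots,z_k$ are distinct modulo $\Gamma_\tau$, then $1,L_\tau(z_1-\cdot),\dots,L_\tau(z_k-\cdot)$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
The two needlets in (i) have mean zero. If they were proportional, then $e^{-(\tau-\tau')k^2+ik(z-z')}$ would be the same for all $k\ne0$. This forces $\tau=\tau'$ and $z-z'\in2\pi\mathbb{Z}$.

By (\ref{quasi}), as $M\to\infty$,
\[
(-iM)^{-2s}e^{-\tau M^2+iMu}\,\vartheta_\tau^{(2s)}(u+2i\tau M)\longrightarrow\vartheta_\tau(u)
\]
locally uniformly. By Hurwitz's theorem, the zeros of $\psi_\tau$ with large imaginary part are simple and approach $\pi+i\tau+\Gamma_\tau$, with exactly one near each point. So each translate in (ii) has a pole that the others lack, which proves (ii).

Finally suppose that $L_\tau(z-\cdot)=cL_{\tau'}(z'-\cdot)$. Both needlets have simple zeros, so the residues show that $c$ and $1/c$ are positive integers. Then $c=1$ and the needlets are proportional, which we have excluded.
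\end{proof}

\begin{lemma}\label{count}
Let $H_1,\dots,H_k\in\M$. Suppose that $G_i(x_i;H_1,\dots,H_k,a)=0$ for all $i\in I$, where the $G_i$ are meromorphic and are not identically zero in the first variable for generic values taken by $(H_1,\dots,H_k,a)$. Then $|I|\le k$.
\end{lemma}

\begin{proof}
Fix generic masses. Near a generic point, the fibres of $(H_1,\dots,H_k)$ are manifolds of codimension at most $k$ in $\mathbb{C}^n$. On such a fibre each $x_i$ with $i\in I$ takes countably many values, so it is locally constant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{structure}]
Write $\partial_i=\partial/\partial x_i$. In each use of Lemma \ref{count}, the equations are nontrivial by Lemma \ref{translates}.

(a) If $z_e=x_i+c$, then applying $\partial_k$ with $k\ne i$ to (\ref{edge}) gives $\psi_e'\equiv0$, which is false. So $z_e-x_i$ is nonconstant and $T_{ei},T'_{ei}\ne0$. Differentiating (\ref{edge}) gives $D_e\partial_iz_e=T'_{ei}$.

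(b) Applying $\partial_k$ and using (a) gives $c_k=\sum_ic_iT'_{ei}/D_e$, which does not depend on $k$.

(c) The equations $T_{ei}=HT_{fi}$ have the three parameters $z_e,z_f,H$, so they cannot hold for all $i$. Suppose that $\varphi(z_e-x_i)=\tilde\varphi(z_f-x_i)$. Applying $\partial_k$ gives $T'_{ek}=HT'_{fk}$ for all $k\ne i$, with one $H$. This is again impossible, since $n-1>3$.

(d) Take a rational relation $\sum_{e\in J}q_ez_e=\sum_ip_ix_i+\text{const}$, with all $q_e\ne0$ and $J$ nonempty and minimal. If $J=\{e\}$, then (a) gives $q_eT'_{ei}=p_iD_e$ for all $i$. These equations have the two parameters $z_e,D_e$, a contradiction.

So $J$ contains two edges $e\ne f$. By minimality, a functional can be prescribed on the $x_i$ and the $z_g$, $g\in J$, subject to this one relation only. Let $\ell$ take the values $1/q_e$ on $z_e$ and $-1/q_f$ on $z_f$, and vanish on the rest. For rational $w\perp p$, let $\ell'$ vanish on these $z_g$ and have $\ell'(x_i)=w_i$. Apply $\delta_{\ell\ell'}$ to the relation and use (\ref{A}). The result is
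\[
\sum_i\Bigl(\frac{d_eT_{ei}}{D_e}-\frac{d_fT_{fi}}{D_f}\Bigr)w_i=0\qquad\text{for all rational }w\perp p .
\]
So $T_{ei}-HT_{fi}=H'p_i$ for all $i$ and some $H,H'\in\M$. These equations have the four parameters $z_e,z_f,H,H'$, which contradicts $n\ge5$.

(e) Now (\ref{row}) is available. Take a minimal dependent family of rows of either kind. It has at least two members, and its size is one more than the dimension of its span $W$. Let $g$ be a member, and apply the derivation of a twist of row $g$ to the linear relation. By (\ref{row}), $W$ contains, according to the kind of rows,
\[
V_g=\Bigl\{(L_{gi}t_i)_i:\sum_it_i=0\Bigr\}\quad\text{or}\quad\hat V_g=\Bigl\{(d_gt_i,L_{gi}t_i)_i:\sum_it_i=0\Bigr\}.
\]
Both spaces have dimension $n-1$. For $e\ne f$, the equality $V_e=V_f$ would mean $L_{ei}=HL_{fi}$ for all $i$, with three parameters. So $\dim W=n$ in the first case. In the second case, $L_{ei}/d_e\ne L_{fi}/d_f$ for every $i$ by (c). Hence $\hat V_e\cap\hat V_f=0$ and $\dim W\ge2n-2$.

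Suppose finally that there is one scale, and let $(p_i,q_i)_i$ annihilate $W$. Then $p_i+q_iL_{gi}=c_g$ does not depend on $i$, for each member $g$. Thus $q_i(L_{ei}-L_{fi})=c_e-c_f$. If some $q_i\ne0$, then by (c) the $c_g$ are distinct and all $q_i$ are nonzero. For three members $e,f,g$ we get
\[
L_{ei}-L_{fi}=H(L_{ei}-L_{gi})\quad\text{for all }i .
\]
These equations have four parameters, a contradiction. So $q=0$ and all $p_i$ are equal, which gives $\dim W\ge2n-1$.
\end{proof}

We turn to the probabilistic lemmas. The sample is the superposition of a uniform Poisson process of mean $M_0R$ and an independent remainder. Let $\mathcal{G}$ be the event that the uniform part meets every arc of length one. Then $\PP(\mathcal{G})\to1$.

\begin{lemma}\label{lln}
\begin{enumerate}
\item[(i)] For $\Lambda_0>0$ there is $C$ such that $\zeta(\Lambda)\le C\Lambda^{-1}\log(2+\Lambda)$ for all $\Lambda\ge\Lambda_0$. Moreover, if $R$ is large and $\Lambda=R\sqrt\tau\in[\Lambda_0,\sqrt R]$, then
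\[
\E[m(\tau);\mathcal{G}]\le CR\Lambda^{-1}\log(2+\Lambda).
\]
\item[(ii)] If $R\to\infty$ and $R\sqrt\tau\to\Lambda\in(0,\infty)$, then $m(\tau)/R\to\Phi(\Lambda)$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $A=\tau^{-1/2}$ and $g(u)=A^{-1}\beta_\tau(\theta+u/A)$. Let $\nu(\theta)$ be the number of zeros of $g$ in $[0,2\pi)$, so that $m(\tau)=A\int\nu\,d\rho$. By (\ref{hdef}), $g$ is a sum of translates of the periodized kernel $h$. Over one period, the rescaled points have intensity $R\sqrt\tau\,F(\theta+u/A)/2\pi$. Jensen's formula gives
\begin{equation}\label{jensen}
\nu(\theta)\le C\log\Bigl(\sup_{|u|\le4\pi}|g(u)|\big/|g(0)|\Bigr).
\end{equation}
The supremum is over a complex disc and has mean at most $C\Lambda$.

Fix $u_0$ beyond the zeros of $h'$. For $r\ge1$ let $I=[u_0,u_0+\min(r,A)]$. For large $A$, the periodized kernel is monotone on $I$, with derivative at least $ce^{-(u_0+r)^2/4}$ in absolute value. The probability that $\mathcal{G}$ holds and the uniform part misses $I$ is at most $e^{-cr}$. If the uniform part has points in $I$, condition on their number, and on all points except one of these, which is then uniform on $I$. This gives
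\begin{equation}\label{smallball}
\PP\bigl(|g(0)|\le e^{-r^2},\mathcal{G}\bigr)\le e^{-cr}+Ce^{-r^2+(u_0+r)^2/4}\le C'e^{-cr}.
\end{equation}
Hence $\E[\nu(\theta)^3;\mathcal{G}]\le C\log^3(2+\Lambda)$. The same argument applies to $g_\Lambda$, without $\mathcal{G}$. This proves (i).

In particular $g_\Lambda(0)\ne0$ almost surely. The spatial averages of $g_\Lambda$ tend to zero by the ergodic theorem, so $g_\Lambda$ is almost surely nonconstant. By Lemma \ref{simple} and the Mecke formula, all its real zeros are almost surely simple.

Let $\theta\ne\theta'$ be Lebesgue points of $F$. On bounded windows, the two rescaled point processes converge in total variation to independent Poisson processes. The points outside a large window contribute little to the fields, uniformly on complex discs. So the two fields converge in law, locally uniformly, to independent copies of $g_{\Lambda F(\theta)}$ and $g_{\Lambda F(\theta')}$. Their zeros are simple and avoid $0$ and $2\pi$, so $(\nu(\theta),\nu(\theta'))$ converges in law. The third moment bound and dominated convergence now show that $\mathbf{1}_{\mathcal{G}}\int\nu\,d\rho\to\Lambda\Phi(\Lambda)$ in $L^2$. This proves (ii).
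\end{proof}

\begin{lemma}\label{zeta}
The function $\zeta$ is strictly decreasing, $\lim_{\Lambda\to0}\zeta(\Lambda)\ge2s$, and $\zeta(\Lambda)=O(\Lambda^{-1}\log\Lambda)$ as $\Lambda\to\infty$.
\end{lemma}

\begin{proof}
The last claim is part of Lemma \ref{lln}. As $\Lambda\to0$, the Mecke formula shows that a fraction tending to one of the points are isolated, with the rest of the field small on a fixed interval around them. Each such point produces $2s$ zeros in that interval. This proves the second claim.

For the first, fix $\Lambda_1<\Lambda_2$ and put $\gamma=\Lambda_2/\Lambda_1$. Let $c(D)$ be the number of zeros of $h+h(\cdot-D)$. It equals $2s$ for small $D$ and is at least $4s$ for large $D$. By Lemma \ref{simple}, for almost every $D_0$ these zeros are simple at all the distances $D_0\gamma^k$, $k\in\mathbb{Z}$. One of these distances $D$ has $c(D)>c(D/\gamma)$.

The function $h(u/r)+h((u-D)/r)$ therefore loses zeros as $r$ goes from $1$ to $\gamma$. All its zeros stay inside some interval $(-K,K)$, and they are simple at $r=1$ and $r=\gamma$. The loss of zeros, and the absence of zeros at $\pm K$, persist under perturbations that are small in $C^1([-K,K]\times[1,\gamma])$.

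Now take $F=1$ and the scales $\tau=(\Lambda_1/R)^2$ and $\tau'=(\Lambda_2/R)^2$. Rescale the circle by $\tau^{-1/2}$ and place a number of order $R$ of disjoint windows of length $2K$. Each shows the behaviour just described with probability bounded below. It suffices to have two points near the prescribed positions, no other point within a large fixed distance, and a small contribution from the remaining points.

So, with probability bounded below, at least $c'R$ windows lose zeros. By Sturm's theorem, the arcs between these windows gain none. Thus $m(\tau)-m(\tau')\ge c'R$ with probability bounded below. Lemma \ref{lln}(ii) gives $\zeta(\Lambda_1)>\zeta(\Lambda_2)$.
\end{proof}

\begin{lemma}\label{larges}
As $s\to\infty$, $\zeta(\mu\sqrt s)\to2/\mu$, boundedly for $\mu$ in compact subsets of $(0,\infty)$.
\end{lemma}

\begin{proof}
Put $k_s(v)=h(v/\sqrt s)/h(0)$. Then $k_s(v)=\E\cos(vK)$, where $K>0$ and $sK^2$ has the Gamma law with parameter $s+1/2$. So $|k_s|\le1$ and $\E|K-1|\le C/\sqrt s$. By Plancherel's and Stirling's formulas,
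\begin{equation}\label{stirling}
\frac{\int h^2}{h(0)^2}=\frac{2\pi\,\Gamma(2s+1/2)}{2^{2s+1/2}\,\Gamma(s+1/2)^2}\longrightarrow\sqrt\pi .
\end{equation}
The field $G(v)=g_{\mu\sqrt s}(v/\sqrt s)/h(0)$ is a centred shot noise with kernel $k_s$ and intensity $\mu/2\pi$. Its variance $\sigma^2$ is of order $\sqrt s$. Its spectral density is proportional to $\xi^{4s}e^{-2s\xi^2}$, which concentrates at $\pm1$ with bounded exponential moments. In particular $\E|G(v)|^2/\sigma^2$ is bounded on complex discs.

By Lyapunov's theorem, $G/\sigma$ converges in law, locally uniformly on $\mathbb{C}$, to $W_1\cos v+W_2\sin v$, with $W_1,W_2$ independent standard Gaussian variables. The limit has two simple zeros in $[0,2\pi)$. The mean number of zeros of $G$ there is $\mu\zeta(\mu\sqrt s)$. By (\ref{jensen}), it remains to bound the second moment of $Y=\log_+(\sigma/|G(0)|)$ uniformly. We use three estimates.

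First, the Berry--Esseen theorem gives $\PP(Y>t)\le C(e^{-t}+s^{-1/4})$.

Second, $|k_s'(v)+\sin v|\le C(1+|v|)/\sqrt s$. So $k_s'\le-1/2$ on those intervals $[\pi/4,3\pi/4]+2\pi l$ that lie in $[0,c\sqrt s]$, for a small $c$. Conditioning as in (\ref{smallball}) on their union gives $\PP(Y>t)\le C\sigma e^{-t}+e^{-c'\sqrt s}$.

Third, the zeros of $H_{2s+1}$ are $O(\sqrt s)$ and $|H_{2s}(0)|\le(2s)^s$. So $|h'(u)|\ge h(0)e^{-u^2/4}$ for $u\ge C\sqrt s$. The same conditioning on $u\in[\sqrt t/2,\sqrt t]$ gives $\PP(Y>t)\le Ce^{-c\sqrt t}$ for $t\ge C's$.

Use these estimates on $t\le\log^2s$, on $\log^2s<t<C's$ and on $t\ge C's$, respectively. They give $\E Y^2\le C$.
\end{proof}

\section{An application: finitely many thresholded coefficients}\label{secapp}

In practice the coefficients are computed only at the centres $x_{jq}$, whose spacing is set by the pixel parameter of the frame \cite{gm,d1}. Fix one level $j$ and a finite set $\mathcal{K}$ of thresholds. Let $Q$ be a function on $\mathbb{R}$ that is constant on each component of $\mathbb{R}\setminus\mathcal{K}$, with different values on adjacent components. Examples are the sign and the indicator $\mathbf{1}_{\{|\cdot|\ge\kappa\}}$, $\kappa>0$. The latter records only which coefficients are retained by hard thresholding.

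\begin{corollary}
Let $n\ge5$. For almost every $x\in(\mathbb{S}^1)^n$ with more than $n$ edges, there is a constant $C$, depending on $x,j,B,s,\mathcal{K}$, with the following property. Suppose that consecutive centres are at distance at most $\epsilon\le1/C$. Then every configuration $y$ of at most $n$ points with the same values $Q(\beta_{\tau_j}(x_{jq}))$ has exactly $n$ points, and after relabelling $\max_i|y_i-x_i|\le C\epsilon$.
\end{corollary}

\begin{proof}
The crossings of $x$ are simple. For small $\epsilon$, the observed values therefore differ at the nearest centres on the two sides of each edge $z_e$. So the transform of $y$ takes a value in $\mathcal{K}$ within distance $\epsilon$ of $z_e$. Its value at $z_e$ is then within $C\epsilon$ of $\mathcal{K}$.

As $\epsilon\to0$, any limit of such configurations has all the edges of $x$. By Theorem \ref{thcount}(i) it is a permutation of $x$. By compactness, for small $\epsilon$ the configuration $y$ has $n$ points and, after relabelling, is close to $x$. The two transforms then differ by at most $C\epsilon$ at every $z_e$. By Lemma \ref{structure}(e), the matrix $(\psi_{\tau_j}'(z_e-x_i))$ has rank $n$ for almost every $x$. The inverse function theorem gives the bound.
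\end{proof}

In particular, suppose that the set where $|\beta_{\tau_j}|\ge\kappa$ consists of more than $n/2$ arcs. Then the positions of the retained coefficients alone locate all $n$ points, with an error of the order of the pixel size as the pixels shrink.

\end{document}
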